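# On estimating a normal mean restricted to a ball under non-quadratic losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim N_p(\mu,I_p)$ with $\|\mu\|\le m$, and let the loss be $F(\|d-\mu\|)$, where $f=F'$ is positive and continuous away from $0$. Under explicit smoothness and shape conditions on $f$, we prove that the Bayes estimator $\delta_{BU}$ for the uniform prior on the boundary sphere dominates the restricted maximum likelihood estimator $\delta_{\rm mle}$ whenever $m\le f'(m)/f(m)+(p-1)/m$, apart from a univariate case in which the two coincide. This bound is exact for the comparison of risks conditional on $\|X\|$. It reads $m^2\le p+s-2$ for $L^s$ loss and $m^2\le p\gamma/(1+\gamma)$ for reflected normal loss. Without shape conditions, we show that $\delta_{\rm mle}$ is inadmissible for $p\ge2$. For $p=1$ we give a necessary and sufficient condition for its admissibility, which every concave $F$ satisfies.

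**MSC subject classifications:** Primary 62C15; secondary 62F10, 62F15, 62F30.

**Keywords and phrases:** Admissibility, Bayes estimator, bounded mean, conditional risk, dominance, maximum likelihood, reflected normal loss.

**Contents:** 1. Introduction. 2. Notation, definitions and first results. 3. Main results. 4. Examples. 5. Concluding remarks. 6. Appendix: consequences for predictive densities.

## 1. Introduction

We observe $X\sim N_p(\mu,I_p)$, $p\ge1$, with $\mu$ known to lie in $\Theta(m)=\{\mu:\|\mu\|\le m\}$. The loss is
$$L(\mu,d)=F(\|d-\mu\|),\quad d,\mu\in\Theta(m),\qquad F(t)=\int_0^tf(u)\,du. \tag{1.1}$$
Throughout, $f$ is positive, continuous and integrable on $(0,2m]$. Examples are $L^s$ loss $F(t)=t^s$, $s>0$, and reflected normal loss $F(t)=1-e^{-t^2/2\gamma}$, $\gamma>0$. We ask whether
$$\delta_{\rm mle}(X)=(m\wedge\|X\|)\,X/\|X\|$$
is admissible, and when it is dominated by the Bayes estimator $\delta_{BU}$ for the uniform prior on $\{\|\mu\|=m\}$.

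For squared error loss, $\delta_{BU}$ dominates $\delta_{\rm mle}$ when $m\le\sqrt p$. This is due to Casella and Strawderman (1981) for $p=1$ and to Marchand and Perron (2001) in general. Later multivariate work, such as Marchand and Perron (2005), Fourdrinier and Marchand (2010) and Kortbi and Marchand (2012), varies the model or the prior but keeps a quadratic loss.

For other losses, the closest result we know is Theorem 3.4 of Marchand, Perron and Yadegari (2017), hereafter MPY. It concerns $p=1$ and twice differentiable $f$ with $f(0)=0$, and assumes:

- **(C1)** $f$ is logconcave;
- **(C2)** $f(\lambda-y)/f(\lambda+y)$ is nonincreasing in $y\in[0,\lambda]$ for each $\lambda\le m$;
- **(C3)** $(\log f)'$ is convex.

Its conclusion is that $\delta_{BU}$ dominates $\delta_{\rm mle}$ when $m\le f'(m)/f(m)$. Condition (C3) is printed there on $(0,m]$. The proof uses it on $(0,2m)$, and we read it accordingly. MPY leave the multivariate problem open.

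Our main result, Theorem 3.4, gives dominance in dimension $p$ when
$$m\le q(m),\qquad\text{where}\quad q(t)=\frac{f'(t)}{f(t)}+\frac{p-1}{t}. \tag{1.2}$$
It assumes that $f$ is continuously differentiable, that $q$ is convex, and that one of four shape conditions (H1)–(H4) of Section 3.3 holds. When $p=1$, the case where the two estimators coincide is excepted. Conditions (C1) and (C3) suffice in every dimension $p\ne2$. The other alternatives cover $L^s$, reflected normal and Gamma cdf losses in all dimensions, as well as some losses for which (C1) fails. The theorem thus contains both the MPY theorem and the bound $\sqrt p$.

We also characterize the admissibility of $\delta_{\rm mle}$ over the whole class (1.1). For $p=1$, it was known to be admissible under absolute error loss (Iwasa and Moritani, 1997; Kucerovsky et al., 2009). It was known to be inadmissible under classes of losses that include $L^s$, $s>1$ (Iwasa and Moritani, 1997; MPY). For concave $F$, MPY showed that conditional risk arguments give no improvement, which leaves admissibility undecided. We prove that $\delta_{\rm mle}$ is admissible exactly when $p=1$ and a certain integral equation is solved by a probability measure, and that a solution exists for every concave $F$.

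Section 2 derives formulas for the slope of the conditional risk. Sections 3.1 and 3.2 treat admissibility, Section 3.3 compares different values of $\|\mu\|$, and Section 3.4 proves the dominance theorem. Examples follow in Section 4, and predictive densities are discussed in the Appendix.

## 2. Notation, definitions and first results

Write $\lambda=\|\mu\|$ and $R=\|X\|$. Let $e_1$ be the first coordinate vector and $\phi$ the $N(0,1)$ density. Let $U$ be uniform on the unit sphere, so that $U=\pm1$ if $p=1$. For $p\ge2$, $U_1$ has density $w(u)\propto(1-u^2)^{(p-3)/2}\mathbb I_{(-1,1)}(u)$.

We consider estimators $\delta_g(x)=g(\|x\|)x/\|x\|$ with $0\le g\le m$. For instance, $g_{\rm mle}(r)=r\wedge m$. Following Moors (1985) and Marchand and Perron (2001), we condition on $R$. Put
$$D=D_y=\|ye_1-\lambda U\|,\qquad Z=\mathbb Ee^{\lambda rU_1},\qquad \rho(\lambda,y,r)=Z^{-1}\,\mathbb E\big[F(D_y)e^{\lambda rU_1}\big].$$
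Given $R=r$, the direction $X/r$ has density proportional to $e^{r\langle\mu,\cdot\rangle}$ on the sphere. The risk of $\delta_g$ is therefore
$$\mathbb E_\mu\,\rho(\lambda,g(R),R). \tag{2.1}$$
The function $\rho(\lambda,\cdot,r)$ is continuous on $[0,m]$ and continuously differentiable on $[0,\lambda)$, with derivative denoted by $\rho'$. It increases on $[\lambda,m]$, because $D_y$ does. Also $\rho(0,y,r)=F(y)$.

**Lemma 2.1.** *Under the boundary uniform prior, the posterior expected loss at $x$, $\|x\|=r>0$, is minimized exactly at the points $yx/r$ for which $y$ minimizes $\rho(m,\cdot,r)$ over $[0,m]$.*

*Proof.* Take $x=re_1$. The posterior expected loss of $ye_1$ is $\rho(m,y,r)$. Suppose $\|d\|=y$ and $d\ne ye_1$, and let $\theta\mapsto\theta^*$ be the reflection exchanging $d$ and $ye_1$. With $\theta=mU$, the excess posterior loss of $d$ over $ye_1$ is a positive multiple of
$$\mathbb E\Big[\{F(\|d-\theta\|)-F(\|ye_1-\theta\|)\}\,(e^{r\theta_1}-e^{r\theta_1^*})\,;\ \langle\theta,ye_1-d\rangle>0\Big].$$
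Both factors are positive on the indicated set. □

We fix any measurable choice $g_{BU}(r)$ of minimizer and set $\delta_{BU}=\delta_{g_{BU}}$.

For $0<y<\lambda\le m$ and $\tau>0$, define
$$t_0=\sqrt{\lambda^2-y^2},\qquad a(t)=\frac{t^2+t_0^2}{2\lambda t},\qquad A_\lambda(t)=\mathbb P(U_1>a(t)),$$
$$k_\tau(t)=f(t)e^{-\tau t^2/2},\qquad\kappa_\tau(t)=t^{p-1}k_\tau(t),$$
$$V(\lambda,y,\tau)=y^{p-1}\,\mathbb E\Big[k_\tau(D)\,\frac{D^2-t_0^2}{2yD}\Big]. \tag{2.2}$$
Note that $A_\lambda(t)>0$ if and only if $|t-\lambda|<y$.

**Lemma 2.2.** *Let $0<y<\lambda\le m$ and $r>0$.*

**(a)** *$\rho'(\lambda,y,r)$ is a positive multiple of $V(\lambda,y,r/y)$. Moreover, $e^{\tau t_0^2/2}V(\lambda,y,\tau)$ is strictly decreasing in $\tau$.*

**(b)** *With $t_\pm=\lambda U_1\pm(\lambda^2U_1^2-t_0^2)^{1/2}$,*
$$V=\mathbb E\big[\kappa_\tau(t_+)-\kappa_\tau(t_-)\,;\ U_1>t_0/\lambda\big]. \tag{2.3}$$
*If $f$ is continuously differentiable, then also*
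$$V=\int_{\lambda-y}^{\lambda+y}\kappa_\tau'(t)A_\lambda(t)\,dt. \tag{2.4}$$

**(c)** *For $p\ge2$,*
$$V=\frac1{2\lambda}\int_{\lambda-y}^{\lambda+y}t^{p-3}k_\tau(t)\,w(a(t))\,(t^2-t_0^2)\,dt, \tag{2.5}$$
$$\rho'(\lambda,y,r)=\frac{\lambda^{2-p}e^{ry}}{Z}\int_{-1}^1u\,w(u)\,Q(\lambda,y,u)\,du, \tag{2.6}$$
*where $Q(\lambda,y,u)=\ell^{-1}t^{p-1}f(t)e^{-rut}$, with $\ell=(t_0^2+y^2u^2)^{1/2}$ and $t=\ell+yu$.*

*Proof.* We have $\partial_yD=(y-\lambda U_1)/D=(D^2-t_0^2)/(2yD)$. For $\tau=r/y$ we also have $\lambda rU_1=\tau(y^2+\lambda^2-D^2)/2$. This gives the first claim of (a). The second holds because $xe^{-\tau x/2}$ decreases in $\tau$ for each $x\neq0$.

Let $p\ge2$. The triangle with vertices $0$, $\lambda U$, $ye_1$ has sides $t=D$, $y$, $\lambda$. The cosines of the opposite angles are, respectively, $c=U_1$, $a(t)$ and $u=(t^2-t_0^2)/(2yt)$. The sine rule gives
$$w(c)=(t/y)^{p-3}w(a(t))=(t/\lambda)^{p-3}w(u).$$
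Changing variable from $c$ to $t$, with $|dc|=t\,dt/(y\lambda)$, gives (2.5). Changing variable further to $u$, with $t=\ell+yu$, $dt=(yt/\ell)\,du$ and $\lambda c=y-ut$, gives (2.6).

Formula (2.5) says that $V=\int\kappa_\tau(t)w(a(t))a'(t)\,dt$. The function $a$ falls from $1$ to $t_0/\lambda$ on $[\lambda-y,t_0]$ and rises back to $1$ on $[t_0,\lambda+y]$. Substituting on the two branches gives (2.3). For $p=1$, both (2.2) and (2.3) equal $\{\kappa_\tau(\lambda+y)-\kappa_\tau(\lambda-y)\}/2$. Finally, (2.4) follows from (2.3) by Fubini's theorem, since $t_-<t<t_+$ is equivalent to $U_1>a(t)$. □

The numbers $t_\pm$ are the lengths of the two pieces of a chord through $ye_1$. The same pairing appears in Newton's proof of the shell theorem.

## 3. Main results

### 3.1. When the maximum likelihood estimator cannot be improved

Iwasa and Moritani (1997) and Kucerovsky et al. (2009) exhibit $\delta_{\rm mle}$ as a Bayes estimator under absolute error loss, with a prior that solves an integral equation. We show that the corresponding equation decides admissibility for every loss (1.1). To solve it we use the classical minimum energy argument for convex kernels (compare Hájek, 1956).

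**Theorem 3.1.** *Let $p=1$ and $K(t)=\int_{|t|}^{2m}f(u)\phi(u)\,du$.*

**(a)** *$\delta_{\rm mle}$ is admissible if and only if there is a probability measure $\pi$ on $[-m,m]$ such that $K_\pi(x)=\int K(x-\theta)\,\pi(d\theta)$ is constant on $[-m,m]$.*

**(b)** *Such a measure exists if $f\phi$ is nonincreasing on $(0,2m]$, and in particular if $F$ is concave.*

*Proof.* **(a)** Suppose $K_\pi$ is constant. By Fubini's theorem, $K_\pi$ and the unnormalized posterior loss
$$B_x(d)=\int F(|d-\theta|)\phi(x-\theta)\,\pi(d\theta)$$
are absolutely continuous and can be differentiated under the integral almost everywhere. Thus $\int\operatorname{sgn}(d-\theta)(f\phi)(|d-\theta|)\,\pi(d\theta)=0$ for almost all $d\in(-m,m)$. Since $\phi(x-\theta)=\phi(d-\theta)e^{-(d-x)^2/2}e^{(d-x)(d-\theta)}$, it follows that
$$B_x'(d)=e^{-(d-x)^2/2}\int\operatorname{sgn}(d-\theta)\,(f\phi)(|d-\theta|)\,\big\{e^{(d-x)(d-\theta)}-1\big\}\,\pi(d\theta)\quad\text{a.e.}$$
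For almost all $d$, this has the strict sign of $d-x$. Hence $\delta_{\rm mle}(x)$ is the only minimizer of $B_x$ on $[-m,m]$. So $\delta_{\rm mle}$ is the essentially unique Bayes estimator, and it is admissible.

Conversely, suppose no such $\pi$ exists. The functions
$$\Lambda_j(\theta)=\int K(z-\theta)j'(z)\,dz,\qquad j\in C_c^\infty(-m,m),$$
form a subspace of $C[-m,m]$. If this subspace missed the open cone of strictly negative functions, the Hahn–Banach and Riesz theorems would give a probability measure $\pi$ annihilating it. Then $\int K_\pi j'=0$ for all $j$, and $K_\pi$ would be constant. So there is a $j$ with $\max_\theta\Lambda_j(\theta)<0$.

For small $\epsilon>0$, the map $T_\epsilon(x)=x+\epsilon j(x)$ is a diffeomorphism of $[-m,m]$ fixing $\pm m$. Substituting $z=T_\epsilon(x)$, we find that the risk of $T_\epsilon(\delta_{\rm mle})$ minus that of $\delta_{\rm mle}$ is
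$$\int_{-m}^mF(|z-\theta|)\big\{\phi(T_\epsilon^{-1}z-\theta)(T_\epsilon^{-1})'(z)-\phi(z-\theta)\big\}\,dz.$$
The expression in braces equals $-\epsilon\,\partial_z\{j(z)\phi(z-\theta)\}+O(\epsilon^2)$, uniformly in $z$ and $\theta$. Two integrations by parts turn the risk difference into $\epsilon\Lambda_j(\theta)+O(\epsilon^2)$. For small $\epsilon$ this is negative at every $\theta$.

**(b)** By weak compactness, some probability measure $\pi$ minimizes $\iint K(x-\theta)\pi(dx)\pi(d\theta)$. Call the minimum $E$. Mixing $\pi$ with a small point mass shows that $K_\pi\ge E$ on $[-m,m]$. As $\int K_\pi\,d\pi=E$ and $K_\pi$ is continuous, $K_\pi=E$ on the support of $\pi$.

The support contains $-m$. Otherwise its least point $x_0$ would satisfy $K_\pi(-m)<K_\pi(x_0)=E$, because $K$ is strictly decreasing in $|t|$. Likewise the support contains $m$. By assumption $K$ is convex on $[0,2m]$, so $K_\pi$ is convex across each gap of the support. It equals $E$ at both ends of a gap, and so is at most $E$ inside. Therefore $K_\pi\equiv E$. □

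### 3.2. When moving off the boundary helps

Pulling boundary values slightly inwards is a familiar device (e.g., Charras and van Eeden, 1991). For $p\ge2$ it works however large $f$ is near $0$.

**Lemma 3.1.** *Suppose $p\ge2$ or $F'(0)=0$. For small $\epsilon>0$, we have $\rho(\lambda,m-\epsilon,r)<\rho(\lambda,m,r)$ for all $\lambda\in[0,m]$ and $r\in[m,m+1]$.*

*Proof.* Let $\epsilon<m/2$. Since $D_m^2-D_{m-\epsilon}^2=\epsilon(2m-\epsilon-2\lambda U_1)$, we have $D_{m-\epsilon}\le D_m$ outside the event $\mathcal B=\{\lambda U_1>m-\epsilon/2\}$.

On $\{U_1\le0\}$ and for $y\in[m-\epsilon,m]$, we have $D_y\in[m/2,2m]$ and $\partial_yD_y\ge1/4$. On this event, therefore,
$$F(D_m)-F(D_{m-\epsilon})\ge(\epsilon/4)\min_{[m/2,2m]}f.$$
The weights $e^{\lambda rU_1}$ lie between $e^{-m(m+1)}$ and $e^{m(m+1)}$. It thus suffices to show that
$$\mathbb E\big[F(D_{m-\epsilon})-F(D_m);\mathcal B\big]=o(\epsilon)\quad\text{uniformly in }\lambda. \tag{3.1}$$
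We may assume $\lambda>m-\epsilon/2$, as $\mathcal B$ is otherwise empty. For $p=1$, $D_{m-\epsilon}\le\epsilon$ on $\mathcal B$, and $F(\epsilon)=o(\epsilon)$ gives (3.1).

For $p\ge2$, write $U_1=\cos\vartheta$ and $b=2\sqrt{m\lambda}\sin(\vartheta/2)$, so that $D_m^2=(m-\lambda)^2+b^2$. Then $D_m\ge b$ and $D_{m-\epsilon}\le b+2\epsilon$, while $b<\sqrt{m\epsilon}$ on $\mathcal B$. The density of $\vartheta$ is bounded, and $\sin(\vartheta/2)<1/2$ when $b<\sqrt{m\epsilon}$. On that range the density of $b$ is thus at most a constant $C$ depending only on $m$ and $p$. The left side of (3.1) is at most
$$C\int_0^{\sqrt{m\epsilon}}\{F(b+2\epsilon)-F(b)\}\,db\le2C\epsilon\,F(\sqrt{m\epsilon}+2\epsilon)=o(\epsilon).\qquad\square$$

**Theorem 3.2.** *If $p\ge2$ or $F'(0)=0$, then $\delta_{\rm mle}$ is inadmissible.*

*Proof.* Replace $g_{\rm mle}$ by $m-\epsilon$ on $[m,m+1]$, and apply Lemma 3.1 and (2.1). □

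### 3.3. Monotonicity properties

From here on, $f$ is continuously differentiable on $(0,2m]$. Let $h=\log f$ and $\eta(t)=th'(t)$, and let $q$ be as in (1.2). Then $(\log\kappa_\tau)'(t)=q(t)-\tau t$. We use the following alternative conditions on $(0,2m]$.

- **(H1)** $p\ne2$, and $h'$ is nonincreasing and convex. If $p\ge3$, also $q(m)\ge0$.
- **(H2)** $p\ge2$, $\eta$ is nonincreasing, and $\eta(m)\ge2-p$.
- **(H3)** $F$ is convex, and $q(t)/t$ is nonincreasing.
- **(H4)** $\eta$ is nonincreasing, convex as a function of $t^2$, and concave as a function of $\log t$.

The requirement $q(m)\ge0$ in (H1) is automatic under (1.2). Writing $x_+=\max(x,0)$ and using $tq(t)=\eta(t)+p-1$, we see that each condition implies
$$q(t)_+/t\ \text{ is nonincreasing on }(0,2m]. \tag{3.2}$$

We will show that no value above $g_{BU}(r)$ does better than $g_{BU}(r)$, at any $\lambda\le m$. Under (H1) or (H2), we compare slopes directly and need no unimodality of $\rho(m,\cdot,r)$.

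**Lemma 3.2.** *Assume (H1) or (H2), and fix $0<\lambda<m$ and $r>0$. There exist $y_1\in(0,\lambda]$ and a positive, nonincreasing $C^1$ function $\beta$ on $[0,\lambda)$ such that*
$$\rho'(\lambda,y,r)\ge\beta(y)\,\rho'(m,y,r)\ \text{ on }(0,y_1),\qquad\rho'(\lambda,y,r)>0\ \text{ on }(y_1,\lambda).$$

*Proof.* If $p=1$, then $2Z\rho'(\lambda,y,r)=f(\lambda+y)e^{-\lambda r}-f(\lambda-y)e^{\lambda r}$. Logconcavity gives
$$\frac{f(\lambda+y)}{f(m+y)}\ge\frac{f(\lambda)}{f(m)}\ge\frac{f(\lambda-y)}{f(m-y)}.$$
The claim follows with $y_1=\lambda$ and the constant $\beta=f(\lambda)\cosh(mr)/\{f(m)\cosh(\lambda r)\}$.

Let $p\ge2$. Under (H2), take $y_1=\lambda$. Under (H1), the function $y\mapsto y\,h'(t_0)_+/t_0$ is nondecreasing on $(0,\lambda)$ and tends to $0$ at $0$. Take $y_1$ to be the supremum of the $y$ at which it is below $r$. Put $\tau=r/y$ and $\xi(t)=h'(t)+(p-2)/t$.

*Step 1: positivity on $(y_1,\lambda)$.* Only (H1), with $p\ge3$, is concerned, and here $h'(t_0)\ge\tau t_0$. In (2.5), compare the points $t_0-v>\lambda-y$ and $t_0+v$, where $v>0$.

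- The function $(\log k_\tau)'$ is convex and is nonnegative at $t_0$. By Jensen's inequality, $k_\tau(t_0+v)\ge k_\tau(t_0-v)$.
- Since $a(t)=t_0/\lambda+(t-t_0)^2/(2\lambda t)$, we have $a(t_0+v)<a(t_0-v)<1$. Moreover $w$ is nonincreasing on $(0,1)$.
- The factor $t^{p-3}|t^2-t_0^2|$ is strictly larger at $t_0+v$.

The positive part of (2.5) therefore exceeds its negative part, and $\rho'>0$.

*Step 2: varying the radius.* Fix $y<y_1$ and $u\in(-1,1)$, and set $n=yu$. In this step, $t_0$, $\ell=(t_0^2+n^2)^{1/2}$ and $t=\ell+n$ are computed at a radius $\nu\in[\lambda,m]$. We have $Q(\nu,y,0)=t_0^{p-2}f(t_0)$ and $\partial_\nu t=\partial_\nu\ell=\nu/\ell$. Hence
$$\partial_\nu\log\frac{Q(\nu,y,u)}{Q(\nu,y,0)}=\frac\nu\ell\Big(B-\frac n{\ell t}\Big),\qquad B=\xi(t)-\frac{\ell\,\xi(t_0)}{t_0}-\tau n. \tag{3.3}$$
We claim that $nB\le0$. Note that $t-t_0$ and $\ell t-t_0^2=(t^2-t_0^2)/2=nt$ both have the sign of $n$.

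Under (H2), $t\xi(t)=\eta(t)+p-2$ is nonincreasing, and it is nonnegative at $t_0$. For $n>0$ this gives
$$\frac{\xi(t)}{\ell}=\frac{t\xi(t)}{\ell t}\le\frac{t_0\xi(t_0)}{\ell t}\le\frac{\xi(t_0)}{t_0}.$$
Both inequalities are reversed for $n<0$, and the claim follows.

Under (H1), use $1/t=(\ell-n)/t_0^2$ to write
$$B=\{h'(t)-h'(t_0)\}-\frac{(\ell-t_0)h'(t_0)}{t_0}-\frac{(p-2)n}{t_0^2}-\tau n.$$
The term in braces is nonnegative for $n<0$ and nonpositive for $n>0$. As $y<y_1$, $\nu\ge\lambda$ and $h'(t)_+/t$ is nonincreasing, we have $h'(t_0)/t_0\le\tau$. Together with $0\le\ell-t_0\le|n|$, this gives $B\ge0$ for $n<0$.

For $n>0$, the condition $q(m)\ge0$ and the bound $\ell\le m$ give $-h'(t_0)\le-h'(m)\le(p-1)/\ell$. Using $\ell-t_0\le n^2/\ell$, $2nt_0\le\ell^2$ and $p\ge3$, we obtain
$$-\frac{(\ell-t_0)h'(t_0)}{t_0}\le\frac{(p-1)n^2}{\ell^2t_0}\le\frac{(p-1)n}{2t_0^2}\le\frac{(p-2)n}{t_0^2}.$$
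So $B\le0$, and the claim is proved.

Integrating (3.3) over $\nu\in[\lambda,m]$ now gives
$$u\,Q(\lambda,y,u)\ge\beta_0(y)\,u\,Q(m,y,u),\qquad\beta_0(y)=\frac{Q(\lambda,y,0)}{Q(m,y,0)}.$$
By (2.6), the required slope inequality holds with $\beta$ a positive constant multiple of $\beta_0$.

*Step 3: $\beta_0$ is nonincreasing.* With $t_\lambda=(\lambda^2-y^2)^{1/2}<t_m=(m^2-y^2)^{1/2}$,
$$(\log\beta_0)'(y)=-y\,\{\xi(t_\lambda)/t_\lambda-\xi(t_m)/t_m\}.$$
It suffices that $\xi(t)/t$ be nonincreasing on $(0,m]$. Under (H2) it equals $(\eta(t)+p-2)/t^2$, whose numerator is nonnegative and nonincreasing. Under (H1) it equals
$$\frac{h'(t)+(p-1)/m}{t}+\Big\{\frac{p-2}{t^2}-\frac{p-1}{mt}\Big\}.$$
The first numerator is nonnegative and nonincreasing. The term in braces is nonincreasing because $(p-1)t/m\le2(p-2)$. □

For (H3) and (H4) we use a sign change argument of the kind developed by Karlin (1968). The main point is the total positivity of the kernel $A_\lambda(t)$.

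**Lemma 3.3.** *Assume (3.2), and let $0<y<\lambda<m$ and $\tau>0$. If $V(m,y,\tau)\ge0$, then $V(\lambda,y,\tau)\ge0$.*

*Proof.* We first show that
$$A_\lambda(t)A_m(t')\ge A_\lambda(t')A_m(t)\qquad\text{for }t<t'. \tag{3.4}$$
We may assume that the right side is positive. The kernel is then positive on the whole rectangle $[t,t']\times[\lambda,m]$. For $p=1$ it equals $1/2$ there, and (3.4) holds. For $p\ge2$ it suffices to show that $\partial_t\partial_\lambda\log A_\lambda(t)\ge0$ wherever $\lambda>y$ and $|t-\lambda|<y$. On this region $0<a<1$.

Let $z(a)=w(a)/\int_a^1w(x)\,dx$. The substitution $1-x^2=(1-a^2)v$ gives
$$\frac1{z(a)}=\frac{1-a^2}2\int_0^1\frac{v^{(p-3)/2}}{(1-v+a^2v)^{1/2}}\,dv.$$
So $z$ increases and $(1-a^2)z/a$ decreases, that is,
$$0\le\frac{z'}z\le\frac{1+a^2}{a(1-a^2)}.$$
With subscripts on $a=(t^2+\lambda^2-y^2)/(2t\lambda)$ denoting partial derivatives,
$$\partial_t\partial_\lambda\log A_\lambda(t)=-z'a_ta_\lambda-z\,a_{t\lambda},$$
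$$a_ta_\lambda=\frac{y^4-(t^2-\lambda^2)^2}{4t^3\lambda^3},\qquad a_{t\lambda}=-\frac{t^2+\lambda^2+y^2}{2t^2\lambda^2}.$$
The mixed derivative is clearly nonnegative if $a_ta_\lambda\le0$. Otherwise, apply the upper bound on $z'/z$ and the identity
$$\begin{aligned}4t^3\lambda^3\{-a(1-a^2)a_{t\lambda}-(1+a^2)a_ta_\lambda\}&=2t^4+2\lambda^4-2y^4-(t^2+\lambda^2-y^2)^2\\&=(t^2-\lambda^2+y^2)^2+4y^2(\lambda^2-y^2)>0.\end{aligned}$$
This proves (3.4).

By (3.2), $J=\{t:\kappa_\tau'(t)\ge0\}$ is an initial interval of $(0,2m]$, possibly empty. Put $P_\lambda=\int_J\kappa_\tau'A_\lambda$ and $N_\lambda=-\int_{J^c}\kappa'_\tau A_\lambda$, so that $V(\lambda,y,\tau)=P_\lambda-N_\lambda$ by (2.4). Multiply (3.4) by $|\kappa_\tau'(t)\kappa_\tau'(t')|$ and integrate over $J\times J^c$. This gives
$$P_\lambda N_m\ge N_\lambda P_m\ge N_\lambda N_m.$$
If $N_m>0$, we are done. If $N_m=0$, then $J\supset(0,m+y)$, and so $N_\lambda=0$. □

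**Lemma 3.4.** *Under (H3) or (H4), $\rho'(m,y,r)\ge0$ for $g_{BU}(r)<y<m$.*

*Proof.* Under (H3), $\rho(m,\cdot,r)$ is convex, and the claim is immediate.

Assume (H4). Fix $\tau>0$ and a function $H$ with $H'=k_\tau$. The function $d\mapsto\mathbb EH(\|d-mU\|)$ is radial and $C^2$ on $\{\|d\|<m\}$. Write it as $M(\|d\|)$. Its radial derivative and its Laplacian are
$$M'(y)=y^{1-p}V(m,y,\tau),\qquad M''(y)+\frac{p-1}yM'(y)=\mathbb E\Big[\frac{k_\tau(D)}D\,\chi(D)\Big],$$
where $\chi(t)=\eta(t)+p-1-\tau t^2$ is the derivative of $\log\kappa_\tau$ with respect to $\log t$.

Suppose $M'(y)=0$ at some $y\in(0,m)$. In (2.3) we have $t_\pm=t_0e^{\pm x}$ for some $x>0$. Since $\chi$ is strictly concave in $\log t$,
$$\log\frac{\kappa_\tau(t_+)}{\kappa_\tau(t_-)}=\int_{-x}^x\chi(t_0e^v)\,dv<2x\,\chi(t_0).$$
Thus $V=0$ forces $\chi(t_0)>0$.

By (2.2), $V=0$ also means that $D^2$ has mean $t_0^2$ when the law of $D$ is reweighted by $k_\tau(D)/D$. As $\chi$ is convex in $t^2$, Jensen's inequality gives
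$$M''(y)\ge\chi(t_0)\,\mathbb E[k_\tau(D)/D]>0.$$
So $M''>0$ at every zero of $M'$ in $(0,m)$. Consequently, $V(m,y',\tau)\ge0$ implies $V(m,y,\tau)>0$ whenever $0<y'<y<m$.

Now let $g_{BU}(r)<y<m$. The mean value theorem gives $y'\in(g_{BU}(r),y)$ with $V(m,y',r/y')\ge0$. Then $V(m,y,r/y')>0$, and Lemma 2.2(a) gives $V(m,y,r/y)>0$. □

**Theorem 3.3.** *Under any one of (H1)–(H4),*
$$\rho(\lambda,g_{BU}(r),r)\le\rho(\lambda,y,r)\qquad\text{for all }r>0,\ \lambda\in[0,m],\ y\in[g_{BU}(r),m].$$

*Proof.* Write $g=g_{BU}(r)$. The case $\lambda=m$ is the definition of $g$. Since $\rho(\lambda,\cdot,r)$ is continuous and increases on $[\lambda,m]$, we may assume $g<y<\lambda<m$.

Under (H3) or (H4), Lemmas 2.2(a), 3.4 and 3.3 show that $\rho'(\lambda,\cdot,r)\ge0$ on $(g,\lambda)$, which suffices.

Under (H1) or (H2), we integrate by parts, as in the interval dominance argument of Quah and Strulovici (2009). Let $I(y)=\rho(m,y,r)-\rho(m,g,r)\ge0$. For $g<y<y_1$, Lemma 3.2 gives
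$$\rho(\lambda,y,r)-\rho(\lambda,g,r)\ge\int_g^y\beta I'=\beta(y)I(y)-\int_g^y\beta'I\ge0.$$
The remaining values of $y$ are covered because $\rho(\lambda,\cdot,r)$ is continuous and increases on $[y_1,\lambda]$. □

### 3.4. Dominance results

**Theorem 3.4.** *Let $X\sim N_p(\mu,I_p)$ with $\|\mu\|\le m$, under loss (1.1). Suppose that $f$ is continuously differentiable on $(0,2m]$ and that one of (H1)–(H4) holds.*

**(a)** *If $p\ge2$ or $F'(0)=0$, then $\delta_g$ with $g=g_{BU}\wedge g_{\rm mle}$ dominates $\delta_{\rm mle}$.*

**(b)** *Suppose that $q$ is convex on $(0,2m]$. Then*
$$\rho(\lambda,g_{BU}(r),r)\le\rho(\lambda,g_{\rm mle}(r),r)\qquad\text{for all }\lambda\in[0,m],\ r>0 \tag{3.5}$$
*if and only if*
$$m\le\frac{f'(m)}{f(m)}+\frac{p-1}m.$$
*In that case $\delta_{BU}$ dominates $\delta_{\rm mle}$, unless the two agree almost everywhere. This exception cannot occur if $p\ge2$ or $F'(0)=0$.*

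*Proof.* By Theorem 3.3 and (2.1), the estimator with multiplier $g=g_{BU}\wedge g_{\rm mle}$ has risk at most that of $\delta_{\rm mle}$ at every $\mu$. Its risk at $\mu=0$ is $\mathbb E_0F(g(R))$. This is strictly smaller than the risk of $\delta_{\rm mle}$ if $g<g_{\rm mle}$ on a set of positive measure. If $p\ge2$ or $F'(0)=0$, Lemma 3.1 with $\lambda=m$ shows that $[m,m+1]$ is such a set. This proves (a).

Suppose that $q$ is convex and $q(m)\ge m$. By (3.2), $q(t)\ge t$ on $(0,m]$. Let $r<y<m$, so that $\tau=r/y<1$. In (2.3) with $\lambda=m$, the midpoint of $[t_-,t_+]$ is $c=mU_1\in(0,m]$. Jensen's inequality gives
$$\log\frac{\kappa_\tau(t_+)}{\kappa_\tau(t_-)}=\int_{t_-}^{t_+}\{q(t)-\tau t\}\,dt\ge(t_+-t_-)\{q(c)-\tau c\}>0.$$
Hence, for $r<m$, the function $\rho(m,\cdot,r)$ is strictly increasing on $[r,m]$, and so $g_{BU}\le g_{\rm mle}$. Now (3.5) follows from Theorem 3.3, and the dominance claims follow from the first paragraph.

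Suppose instead that $q(m)<m$. Choose $r_0\in(0,m)$ such that $q(t)<t$ on $[m-r_0,m+r_0]$. For $0<y\le r<r_0$ we have $\tau=r/y\ge1$, so (2.4) gives $\rho'(m,y,r)<0$. Hence $g_{BU}(r)>r$, and (3.5) fails at $\lambda=0$ for every $r<r_0$. □

**Remark 3.1.** For $p=1$, (H1) consists of (C1) and (C3), so part (b) contains Theorem 3.4 of MPY. Under (1.2), the same two conditions give (H1) and the convexity of $q$ for every $p\ge3$. For $p=2$ they suffice when $F$ is also convex, through (H3).

## 4. Examples

**Example 4.1** ($L^s$ loss, $s>0$). Here $\eta\equiv s-1$, so (H4) holds, and $q(t)=(p+s-2)/t$. Theorems 3.1, 3.2 and 3.4 give, for all $p\geq1$:

- $\delta_{\rm mle}$ is admissible if and only if $p+s\le2$, that is, $p=1$ and $s\le1$;
- if $p+s>2$, then $\delta_{BU}$ dominates $\delta_{\rm mle}$ for $m\le\sqrt{p+s-2}$, and the truncated estimator of Theorem 3.4(a) does so for every $m$.

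The case $s=2$ is the result of Marchand and Perron (2001), and the case $p=1$, $s>1$ is that of MPY. For Euclidean distance loss the bound is $\sqrt{p-1}$.

**Example 4.2** (Reflected normal loss and extensions). Let $F(t)=1-e^{-t^\alpha/2\gamma}$ with $1<\alpha\le2$. Then $\eta(t)=\alpha-1-\alpha t^\alpha/2\gamma$ satisfies (H4), and $q(t)=(p+\alpha-2)/t-\alpha t^{\alpha-1}/2\gamma$ is convex. So $\delta_{BU}$ dominates $\delta_{\rm mle}$ in every dimension when
$$m^2+\frac{\alpha m^\alpha}{2\gamma}\le p+\alpha-2.$$
For reflected normal loss, this is $m\le\sqrt{p\gamma/(1+\gamma)}$.

**Example 4.3** (Gamma cdf loss). Let $f(t)\propto t^{\alpha-1}e^{-t/b}$, with $\alpha,b>0$ and $p+\alpha>2$. Then $\eta(t)=\alpha-1-t/b$ satisfies (H4), and $q(t)=(p+\alpha-2)/t-1/b$ is convex. Dominance holds when $m^2+m/b\le p+\alpha-2$.

**Example 4.4** (Losses for which $f$ is not logconcave on $(0,\infty)$). For $F(t)=e^{bt^2}-1$, $b>0$, we have $q(t)=p/t+2bt$. This is convex, and (H3) holds. Dominance holds when $(1-2b)m^2\le p$. In particular, if $b\ge1/2$, then $\delta_{BU}$ dominates $\delta_{\rm mle}$ for every radius and every dimension. MPY mention $b=1$ as a loss that fails their logconcavity assumption.

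For $F(t)=\log(1+t^2)$ and $p\ge2$, we have $\eta(t)=(1-t^2)/(1+t^2)$ and $q(t)=p/t-2t/(1+t^2)$. Here $q''(t)>(2p-4)/t^3\ge0$, and (1.2) reads
$$m^2\le\tfrac12\Big\{p-3+\sqrt{(p-3)^2+4p}\Big\}.$$
For such $m$, (H2) holds: $\eta>-1$ always, and $\eta(m)\ge0$ when $p=2$, since then $m\le1$. So $\delta_{BU}$ dominates $\delta_{\rm mle}$.

**Example 4.5** (The exceptional case). Let $p=1$ and $F(t)=e^{bt}-1$, $b>0$. Then (H1) holds, $q\equiv b$, and $g_{BU}(r)=(mr/b)\wedge m$. Thus $\delta_{BU}$ dominates $\delta_{\rm mle}$ for $m<b$ and equals it for $m=b$.

## 5. Concluding remarks

Under the conditions of Theorem 3.4, the dimension enters the univariate dominance criterion through the single term $(p-1)/m$. It also changes the answer on admissibility: a concave loss makes $\delta_{\rm mle}$ admissible on an interval, whereas no loss (1.1) does so on a ball of dimension two or more.

Two questions remain. The bound (1.2) is exact for the conditional comparison (3.5), but unconditional dominance may persist for larger $m$, and we have not determined how far. For $p=2$, we have not shown that (C1) and (C3) suffice for losses outside (H2)–(H4).

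## 6. Appendix: consequences for predictive densities

Let $Y\sim N_p(\mu,vI_p)$ be independent of $X$. We estimate its density by $N_p(\delta(X),c^2vI_p)$, with $c\geq1$ fixed. As in MPY, results on $\delta$ transfer through a dual point estimation loss.

For $|\alpha|<1$, the $\alpha$-divergence loss of this density is an increasing affine function of the reflected normal loss of $\delta$, with
$$\gamma=2v\Big(\frac{c^2}{1+\alpha}+\frac1{1-\alpha}\Big)$$
(L'Moudden and Marchand, 2018, Lemma 2.1). By Example 4.2, centring the density at the corresponding $\delta_{BU}$ dominates centring it at $\delta_{\rm mle}$ whenever $m^2\le p\gamma/(1+\gamma)$.

For integrated absolute error and $c=1$, the loss equals $4\Phi(\|\delta-\mu\|/(2\sqrt v))-2$, where $\Phi$ is the $N(0,1)$ cdf. This $F$ is concave. Moreover $\eta(t)=-t^2/(4v)$ satisfies (H4), and $q(t)=(p-1)/t-t/(4v)$ is convex. Theorems 3.1 and 3.2 show that the maximum likelihood plug-in density is admissible among plug-in densities if and only if $p=1$. For $p\ge2$, Theorem 3.4 shows that plugging in $\delta_{BU}$ dominates it whenever $m^2\le4v(p-1)/(1+4v)$.
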